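# A polynomial smoothed bound for the network exterior point Simplex algorithm with random arc costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Network Exterior Point Simplex Algorithm (NEPSA) of Paparrizos, Samaras and Sifaleras pushes flow along all arcs of negative reduced cost at once. The set of these arcs shrinks irreversibly, and we ask how sensitive its evolution is to the costs. Let the costs be independent, with densities on $[0,1]$ bounded by $\phi$, and let NEPSA use unit weights and lexicographic tie breaking. We prove that, while one cost sweeps its whole range, only polynomially many such sets appear in expectation. It follows that NEPSA performs $O(m^6n^2\phi^3)$ expected iterations, and $O(m^6n^2\phi^2)$ for unimodal densities. This holds for every uncapacitated network with $n$ nodes and $m$ arcs, starting from the big $M$ tree or from any feasible tree fixed in advance. An example with a prescribed starting tree needs $\Omega(\phi/\log\phi)$ iterations. The upper bound extends to linear programs with an integer matrix, at the price of a factor polynomial in the largest subdeterminant.

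*Key words:* Minimum Cost Network Flow Problem, Simplex Algorithm, Exterior Point Algorithm, Smoothed Analysis.

## 1 Introduction

Simplex type algorithms are standard tools for the Minimum Cost Network Flow Problem (MCNFP). Zadeh [17] showed that several classical methods need exponentially many iterations, and Orlin [11] obtained a polynomial primal network simplex algorithm by designing a special pivot rule. Probabilistic analysis asks instead how a given rule behaves on typical data.

Borgwardt [4] proved a polynomial average bound for the simplex method, and Spielman and Teng [16] proved a polynomial smoothed bound. These results, their successors (see [2]) and the bounds of [8] for matrices with small subdeterminants use the parametric, or shadow vertex, rule. For that rule a few inequalities tell whether a basis lies on the path, and the lack of such a test is a recognized obstacle for other rules [1]. For the MCNFP, Brunsch et al. [5] proved that the successive shortest path algorithm, which is also parametric, makes $O(mn\phi)$ expected augmentations when the costs have densities bounded by $\phi$. Cornelissen and Manthey [7] gave a lower bound for the classical network simplex algorithm in the same model, but no upper bound.

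Exterior point algorithms, whose bases may be infeasible, originate in the work of Paparrizos [12] on the assignment problem and are surveyed in [14]. Paparrizos, Samaras and Sifaleras [13] introduced NEPSA for the MCNFP, proved it finite on nondegenerate problems and tested it on random networks. To our knowledge, no polynomial bound on its expected number of iterations has been published.

The distinctive object of NEPSA is the set $P$ of arcs with negative reduced cost. An arc may leave $P$, but no arc ever joins it. While $P$ is constant, the algorithm solves a parametric problem. However, there are exponentially many candidates for $P$, and the costs themselves decide which ones occur. A bound for each fixed $P$ therefore does not exclude that NEPSA steers itself to an exceptional set with a very long path. This leads to our question: *how many different sets $P$ can be produced by varying the cost of one arc?*

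In this paper the expected number is shown to be polynomial (Theorem 7). Two nearly equal cost vectors may release an arc from $P$ at very different moments. If no other arc is released in between, the two runs merge again. A lasting difference thus needs a second coincidence, whose probability is controlled by the delay, and the delays telescope. As a consequence, NEPSA performs $O(m^6n^2\phi^3)$ expected iterations in the cost model of [5] (Theorem 9). We use the unit weights of [13] and a starting tree that does not depend on the random costs. The only modification is that ties for the leaving arc are broken lexicographically.

Section 2 fixes the notation and the model, and Section 3 describes the algorithm. The upper bound is proved in Section 4. Section 5 contains a lower bound and the extension to linear programs, and Section 6 lists some remaining questions.

## 2 Notations and definitions

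Let $G=(N,A)$ be a connected network with $n$ nodes, $m$ arcs, balanced supplies $b$ and costs $c\ge0$. Arcs are mostly denoted by single letters. A *flow* is any solution $x$ of the conservation equations, and it is *feasible* if $x\ge0$. The MCNFP asks for a feasible flow minimizing $c^Tx$. Node potentials $w$ define a *reduced cost vector* $s$ by $s_e=c_e-w_{\mathrm{tail}(e)}+w_{\mathrm{head}(e)}$. Every flow satisfies

$$b^Tw=(c-s)^Tx. \tag{1}$$

We write $\Phi(s)=\sum_e\max\{0,-s_e\}$, and $\mathbf 1_e$ for the unit vector of the arc $e$.

A spanning tree $T$ has a basic flow $x(T)$, vanishing outside $T$, and a reduced cost vector $s(T)$, vanishing on $T$. The tableau *row* $r\in\{0,\pm1\}^A$ of an arc $k\in T$ is the signed incidence vector of the cut obtained by deleting $k$ from $T$, with $r_k=1$. It is orthogonal to every circulation. Two reduced cost vectors vanishing on $T\setminus k$ differ by a multiple of $r$.

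For $U\subseteq A\setminus T$, let $d(T,U)$ be the circulation equal to $1$ on $U$ and to $0$ outside $T\cup U$. Then

$$d_k(T,U)=-\sum_{j\in U}r_j. \tag{2}$$

**The model.** The network, the supplies and a feasible starting tree $T_0$ are fixed first. As in [3,5], the costs are then drawn independently, with densities $f_e:[0,1]\to[0,\phi]$. Necessarily $\phi\ge1$. A density is *unimodal* if all its sets $\{f_e>h\}$ are intervals.

We also allow the big $M$ start. Here $T_0$ is a star of *artificial* arcs with the fixed cost $M=n$, and $n,m$ refer to the enlarged network. Arcs with random costs are called *ordinary*. For either start a simple path has total cost at most $3n$, so every tree satisfies

$$\Phi(s(T))\le L:=3mn. \tag{3}$$

A cost vector is *generic* if $s_j(T)\neq0$ for all trees $T$ and all $j\notin T$. This holds with probability 1, since every cycle contains an ordinary arc.

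**Degeneracy.** The lexicographic rule is realized by the classical perturbation [6]. We add $\varepsilon^i$ to the flow on the $i$th arc of $T_0$ and change $b$ accordingly. For small $\varepsilon>0$ this only decides ties in the choice of the leaving arc. From now on $b$ denotes the perturbed vector.

**Theorem 1** *For all sufficiently small $\varepsilon>0$ the following holds for every tree $T$, every $U\subseteq A\setminus T$ and every $t>0$. The flow $x(T)$ is nonzero on all arcs of $T$, and $x(T)+t\,d(T,U)$ takes a value in $\{0,t\}$ on at most one arc of $T$.*

**Proof** The change of basis from $T_0$ to $T$ is nonsingular. Hence the $x_k(T)$, $k\in T$, are linearly independent polynomials in $\varepsilon$, and they are nonzero for small $\varepsilon$. If the value on $k$ is $0$ or $t$, then

$$x_k(T)=\kappa_kt,\qquad 0\ne\kappa_k\in\{-d_k,\,1-d_k\}. \tag{4}$$

Two such arcs $j,k$ would give $\kappa_jx_k(T)=\kappa_kx_j(T)$. This is one of finitely many nontrivial polynomial equations in $\varepsilon$. $\square$

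A value $t>0$ is *critical* if such an arc exists for some $T$ and $U$. By (4) there are finitely many critical values $\tau_1<\dots<\tau_K$, and they do not depend on $c$. Put $\tau_0=0$, $\tau_{K+1}=\infty$ and $I_i=(\tau_i,\tau_{i+1})$.

## 3 Description of NEPSA

### *3.1 Analytic Description*

NEPSA keeps a tree $T$ and the set $P$ of arcs with negative reduced cost. It considers the ray

$$y(t)=x(T)+t\,d(T,P).$$

The basic flow $x(T)$ may be infeasible, but the ray meets the feasible region. The leaving arc is determined by the value $t=a$ at which the ray exits that region. The entering arc is chosen so that no reduced cost changes sign. An iteration is of *type A* if the entering arc belongs to $P$, and of *type B* otherwise.

### *3.2 Pseudo Code*

The following is the algorithm of [13] with weights $\lambda=(1,\dots,1)$. Its two tests for the entering arc are written as one.

**Algorithm 1**

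```
Step 0 (Initialization)
    T = T0,  s = s(T),  P = { j : s_j < 0 }
Step 1 (Test of optimality)
    If P is empty, stop. Otherwise let d = d(T,P).
Step 2 (Leaving arc)
    Let k attain a = min { x_j(T)/(-d_j) : j in T, d_j < 0 }.
Step 3 (Entering arc)
    Let r be the row of k.
    Let g attain θ = min { -s_j/r_j : s_j r_j < 0 }.
Step 4 (Pivoting)
    T = T - k + g,  s = s + θr,  P = P \ {g}. Go to Step 1.
```

### *3.3 Variables Updates*

**Theorem 2** *Let $c\geq0$ be generic.*

*(i) The arcs $k$ and $g$ exist and are unique, and $s=s(T)$ and $P=\{j:s_j<0\}$ throughout.*

*(ii) The values $a$ are critical and strictly increasing. The flow $y(t)$ is feasible between the value at which its tree is created ($0$ for $T_0$) and the value at which it is replaced ($\infty$ for the last tree). The algorithm stops with $P=\emptyset$.*

*(iii) After a type A iteration, the new ray satisfies $y_g(t)<t$ for $t>a$.*

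*(iv) Each iteration decreases $\Phi(s)$ by $\theta|d_k|\ge\theta$.*

**Proof** If $P\ne\emptyset$, then $c^Td=\sum_{j\in P}s_j<0$. Since $c\ge0$, some entry of $d$ is negative, so $k$ exists. By (2), $r_j>0$ for some $j\in P$, so $g$ exists. A tie for $g$ would leave a zero reduced cost outside the new tree, contrary to genericity. The update gives $s_k=\theta>0$ and $s_g=0$, and it preserves all other signs. Relation (2) now gives (iv).

Assume inductively that $y(t)$ is positive on $T$ for $t$ slightly above the value at which $T$ was created. This is true for $T_0$. Then $a$ is the first later value at which an entry on $T$ vanishes. Hence $a$ is critical, and $k$ is unique by Theorem 1.

The old and the new ray agree at $t=a$, because they agree outside the new tree. The new direction $d'$ satisfies $r^Td'=0$. Together with (2), this gives two cases.

- *Type A:* $r_g(d'_g-1)=d_k$ and $r_g>0$. Thus $d'_g<1$, while $y_g(a)=a>0$.
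- *Type B:* $r_gd'_g=d_k$ and $r_g<0$. Thus $d'_g>0$, while $y_g(a)=0$.

The other arcs of the new tree have positive flow at $t=a$. This completes the induction and proves (iii). The run is finite because there are finitely many critical values, and for the last tree $d=0$. $\square$

We interpolate each update linearly, from $s$ to $s+\theta r$, over a parameter interval of length $\theta$. This gives the *curve* $s(u)$, $0\le u\le\Theta$, of the run. Every coordinate of the curve is 1-Lipschitz, and $s(\Theta)\ge0$. By (3) and Theorem 2(iv),

$$\Theta\le L. \tag{5}$$

## 4 Proof of the polynomial bound

We first express the run through a family of capacitated problems. For $U\subseteq A\setminus T_0$ and $t>0$, consider

$$F(U,t):\qquad \min\{c^Tx:\ x\text{ is a feasible flow},\ x_j\le t\text{ for } j\in U\}.$$

This problem has an optimum for every $c\ge0$, since $x(T_0)$ is feasible. Its dual maximizes $b^Tw-t\Phi(s)$ subject to $s_j\ge0$ for $j\notin U$. Complementary slackness requires $x_j=0$ where $s_j>0$, and $x_j=t$ where $s_j<0$.

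For a generic $c$, let $s^i$ and $P^i$ be the vector and the set of NEPSA after all iterations with $a\le\tau_i$. Thus $P^0$ is the initial set and $P^K=\emptyset$. At most one iteration separates consecutive indices.

**Theorem 3** *For every $c\ge0$, the problems $F(U,t)$, $t\in I_i$, have one and the same unique optimal reduced cost vector $\sigma_i(U,c)$, and it has the form $s(T)$. For generic $c$,*

$$s^i=\sigma_i(P^i,c)\quad(i\ge0),\qquad s^i=\sigma_i(P^{i-1},c)\quad(i\ge1). \tag{6}$$

**Proof** A basic optimal solution has the form $x(T)+t\,d(T,U')$ with $U'\subseteq U\setminus T$. Since $I_i$ contains no critical value, the tree arcs stay strictly between their bounds throughout $I_i$. Every optimal reduced cost vector therefore vanishes on $T$ and equals $s(T)$. This pair of solutions remains complementary on all of $I_i$.

For $t\in I_i$, the flow $y(t)$ of NEPSA is feasible for $F(P^i,t)$. By Theorem 2(iii) it is also feasible for $F(P^{i-1},t)$. In both problems it is complementary to $s^i$. $\square$

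**Theorem 4** *Let $c,c'\ge0$ and $s=\sigma_i(U,c)$. Then*

$$\|\sigma_i(U,c')-s\|_\infty\le\|c-c'\|_1. \tag{7}$$

*If $p\in U$ and $s_p\le0$, then for every arc $q\ne p$,*

$$|\sigma_i(U\setminus p,c')_q-s_q|\le|s_p|+\|c-c'\|_1. \tag{8}$$

**Proof** Fix $t\in I_i$. The costs for which a given basic solution is optimal form a closed convex set. On this set $\sigma_i(U,\cdot)$ is linear, with coefficients in $\{0,\pm1\}$. Finitely many such sets cover the segment from $c$ to $c'$, which gives (7).

Let $x$ be optimal for $F(U,t)$ with costs $c$. Raise $c_p$ by $|s_p|$ and keep the potentials. The reduced cost of $p$ becomes zero, so complementarity with $x$ survives the removal of the bound on $p$. Hence

$$\sigma_i(U\setminus p,\ c+|s_p|\mathbf 1_p)=s+|s_p|\mathbf 1_p.$$

Now apply (7) to $U\setminus p$. $\square$

Let $c$ be generic and $\delta>0$. An ordered pair $(p,q)$ of distinct arcs of $P^0$ is a *$\delta$-near miss* of $c$ if there are $u_1\le u_2$ such that $s_p$ and $s_q$ are negative on $[0,u_2)$ and

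$$|s_p(u_1)|\le\delta,\qquad |s_q(u_2)|\le|s_p(u_2)|+\delta. \tag{9}$$

In words, $p$ almost leaves $P$, and by the time it does leave, $q$ has been about as close to leaving as $p$. This event concerns a single run. The next theorem shows that it is the only way in which two neighbouring runs with the same initial set can produce different sets.

**Theorem 5** *Let $c,c'$ be generic, with $\|c-c'\|_1\le\delta$ and with the same initial set. If neither has a $\delta$-near miss, then the same sets $P$ occur in both runs.*

**Proof** Primes refer to the run for $c'$. Suppose that $P^{i-1}=P'^{\,i-1}=U$ and $P^i\ne P'^{\,i}$. By symmetry we may take $p\in P^i\setminus P'^{\,i}$. Then $s^i_p<0\le s'^{\,i}_p$, so (6) and (7) give $|s^i_p|\le\delta$.

Let $l\ge i$ be the first index with $(P^l,P'^{\,l})\ne(U,U\setminus p)$. It exists because $P^K=\emptyset$. We have $P^{l-1}=U$. Hence $s^l=\sigma_l(U,c)$, and all coordinates in $U$ are negative on the curve before it reaches $s^l$, and nonpositive at $s^l$.

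Suppose that some $q\in U\setminus p$ is missing from $P^l$ or from $P'^{\,l}$.

- *1st Case:* $q\notin P^l$. Then $s^l_q=0$.
- *2nd Case:* $q\notin P'^{\,l}$ and $l=i$. Then $\sigma_l(U,c')_q\ge0$, and (7) gives $|s^l_q|\le\delta$.
- *3rd Case:* $q\notin P'^{\,l}$ and $l>i$. Then $\sigma_l(U\setminus p,c')_q\ge0$, and (8) gives $|s^l_q|\le|s^l_p|+\delta$.

In each case the points $s^i$ and $s^l$ show that $(p,q)$ is a $\delta$-near miss of $c$. So there is no such $q$, and the choice of $l$ forces $P^l=P'^{\,l}=U\setminus p$.

Thus the sets agree again at index $l$. From $i-1$ to $l$, each run has used exactly the sets $U$ and $U\setminus p$. Repeating the argument from $l$ completes the proof. $\square$

Near misses are rare because the cost of an arc of $P$ influences no choice until that arc leaves $P$. It acts as a hidden random threshold, somewhat as in the sparse vector technique of differential privacy [10]. It is essential that the following bound does not involve the number of iterations.

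**Theorem 6** *Fix distinct arcs $p,q\notin T_0$ and the costs of all other arcs. The points $(c_p,c_q)\in[0,1]^2$ for which $c$ is generic and $(p,q)$ is a $\delta$-near miss form a set of area at most $4\delta L$.*

**Proof** We may assume that the square contains a generic point. Then the nongeneric points lie on finitely many lines. Choose a generic $\bar c$ with $(\bar c_p,\bar c_q)$ arbitrarily close to $(0,0)$. It suffices to bound the area among the vectors

$$c=\bar c+\alpha\mathbf 1_p+\beta\mathbf 1_q,\qquad\alpha,\beta\ge0.$$

Let $\bar s(u)$ be the curve of $\bar c$, and let $c$ have the near miss (9). We claim that

$$s(u)=\bar s(u)+\alpha\mathbf 1_p+\beta\mathbf 1_q\qquad(0\le u\le u_2). \tag{10}$$

This holds at $u=0$, since $p,q\notin T_0$. As $s_p(0),s_q(0)<0$, the initial sets are equal. While the two runs have the same $T$ and $P$, they select the same leaving arc and move in the same direction $r$. A move ends when a nonzero coordinate reaches zero. Before $u_2$ this coordinate is neither $p$ nor $q$ in either run, because $\bar s_p\le s_p<0$ and $\bar s_q\le s_q<0$. All other coordinates agree. Thus the runs make the same pivots before $u_2$, which proves (10).

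Put $z_p=-\bar s_p$ and $z_q=-\bar s_q$. For $\alpha\ge0$ define

$$H(\alpha)=\min\{u:z_p(u)\le\alpha\},\qquad \ell(\alpha)=H(\alpha)-H(\alpha+\delta).$$

The function $H$ is well defined, since the curve ends at a nonnegative vector. It is nonincreasing, and $0\le H\le L$ by (5). Therefore

$$\int_0^1\ell(\alpha)\,d\alpha=\int_0^\delta H-\int_1^{1+\delta}H\le\delta L. \tag{11}$$

Fix $\alpha$ and let $u_0=H(\alpha+\delta)$, which does not depend on $\beta$. By (9) and (10), $z_p(u_1)\le\alpha+\delta$ and $z_p>\alpha$ on $[0,u_2)$. Hence

$$u_0\le u_1\le u_2\le H(\alpha)=u_0+\ell(\alpha).$$

Since $s_q(u_0)\le0$, we have $\beta\le z_q(u_0)$. On the other hand, the second inequality of (9) and the Lipschitz property give

$$\beta\ \ge\ z_q(u_2)-\big(z_p(u_2)-\alpha\big)-\delta\ \ge\ \big(z_q(u_0)-\ell(\alpha)\big)-\big(\delta+\ell(\alpha)\big)-\delta.$$

So $\beta$ is confined to an interval of length $2\ell(\alpha)+2\delta$. By (11) the area is at most $2\delta L+2\delta\le4\delta L$. $\square$

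We can now answer the question of the introduction. Fix an ordinary arc $e$, and let $c(\gamma)$ be the cost vector in which $c_e$ is replaced by $\gamma$.

**Theorem 7** *Let $J\subseteq[0,1]$ be an interval. Let $\mathcal U_J$ be the family of all nonempty sets $P$ that occur in the run for some generic $c(\gamma)$, $\gamma\in J$. Then, in expectation over the other costs,*

$$\mathbb E\,|\mathcal U_J|\le10\,m^3L\phi\,(1+\phi|J|).$$

**Proof** Almost surely, only finitely many values of $\gamma$ are nongeneric. Between two consecutive ones the sequence of trees and sets is constant, because the quantities compared in Steps 0 and 3 are continuous in $\gamma$ and never tie.

The initial set changes at no more than $m$ values, since $s(T_0)$ is affine in $\gamma$. Let $D$ count the other interior points of $J$ across which the family of sets of the run changes. A run has at most $m$ nonempty sets, so

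$$|\mathcal U_J|\le m(D+m+1). \tag{12}$$

Let $X_\delta$ be the measure of the set of $\gamma\in J$ for which $c(\gamma)$ has a $\delta$-near miss. Take a point $\gamma^*$ counted by $D$ and a sufficiently small $\delta$. For each $0<\eta<\delta$, Theorem 5 gives a $\delta$-near miss at $\gamma^*-\eta$ or at $\gamma^*-\eta+\delta$. Thus the neighbourhood of $\gamma^*$ contributes at least $\delta$ to $X_\delta$, and

$$D\le\liminf_{\delta\to0}X_\delta/\delta.$$

We bound $\mathbb E X_\delta$ by Theorem 6 and Fubini's theorem. A pair $(p,q)$ not containing $e$ contributes at most $4\delta L\phi^2|J|$. Each of the at most $2m$ pairs containing $e$ contributes at most $4\delta L\phi$. By Fatou's lemma,

$$\mathbb E D\le4L\,(m^2\phi^2|J|+2m\phi).$$

Substitution in (12) proves the theorem. $\square$

It remains to count the iterations for a fixed set. We use the idea of [5], which comes from the work of Beier and Vöcking, of moving one cost to the end of its range.

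**Theorem 8** *Fix $U\subseteq A\setminus T_0$ with $e\notin U$, and fix all costs except $c_e$. Let $N_U(\gamma)$ be the number of indices $i$ with $\sigma_{i-1}(U,c(\gamma))_e>0=\sigma_i(U,c(\gamma))_e$. Then $\int_0^1N_U(\gamma)\,d\gamma\le L$.*

**Proof** We first show that, for any $c\geq0$, the vectors $s=\sigma_{i-1}(U,c)$ and $s'=\sigma_i(U,c)$ satisfy

$$\|s'-s\|_\infty\le\Phi(s)-\Phi(s'). \tag{13}$$

Both are optimal for $F(U,\tau_i)$. Since $s'$ stays optimal for slightly larger $t$, the form of the dual objective gives $\Phi(s')\le\Phi(s)$.

Take a basic optimal solution of $F(U,\tau_i)$, with tree $T$. If no tree arc is at a bound, then $s=s'$. Otherwise exactly one tree arc $k$ is at a bound, by Theorem 1. Both vectors vanish on $T\setminus k$, so $s'-s=\theta r$ for some real $\theta$, where $r$ is the row of $k$. Equality of the two dual objectives, with (1) and (4), gives

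$$\tau_i\big(\Phi(s)-\Phi(s')\big)=(s'-s)^Tx(T)=\theta\,x_k(T)=\theta\kappa_k\tau_i.$$

As $\kappa_k$ is a nonzero integer, (13) follows.

Now put $\rho_i=\sigma_i(U,c(1))_e$. An arc with positive reduced cost carries no flow, and the potentials remain optimal when its cost changes, as long as its reduced cost stays nonnegative. Hence $\sigma_i(U,c(\gamma))_e>0$ if and only if $\rho_i>1-\gamma$. The index $i$ is therefore counted exactly when $\rho_i\le1-\gamma<\rho_{i-1}$. By (13) and (3),

$$\int_0^1N_U(\gamma)\,d\gamma\le\sum_i|\rho_i-\rho_{i-1}|\le\Phi\big(\sigma_0(U,c(1))\big)\le L.\qquad\square$$

**Theorem 9** *Let the ordinary costs be independent, with densities on $[0,1]$ bounded by $\phi$. Let NEPSA use unit weights and the lexicographic rule, and start from a fixed feasible tree or from the big $M$ tree with $M=n$. Then its expected number of iterations is $O(m^6n^2\phi^3)$. If the densities are unimodal, it is $O(m^6n^2\phi^2)$.*

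**Proof** There are at most $m$ iterations of type A. For an ordinary arc $e$, let $B_e$ count the type B iterations in which $e$ enters. By (6), such an iteration with current set $U$ is counted by $N_U$. The family $\mathcal U_J$ does not depend on $c_e$, so Theorems 7 and 8 give

$$\mathbb E\int_JB_e(c(\gamma))\,d\gamma\le L\,\mathbb E|\mathcal U_J|\le10\,m^3L^2\phi\,(1+\phi|J|). \tag{14}$$

Taking $J=[0,1]$ and using $f_e\le\phi$, we obtain $\mathbb EB_e\le20\,m^3L^2\phi^3$.

If $f_e$ is unimodal, apply (14) to the intervals $J_h=\{f_e>h\}$ and integrate over $0\le h\le\phi$. The indicator functions of these intervals integrate to $f_e$, and their lengths integrate to 1. Hence $\mathbb EB_e\le20\,m^3L^2\phi^2$.

Summing over $e$, the number $Y$ of iterations in which an ordinary arc enters satisfies the stated bounds. This finishes the proof when there are no artificial arcs.

For the big $M$ start, an ordinary arc leaves in at most $Y$ iterations, since $T_0$ contains none. It remains to count exchanges of two artificial arcs. Each component $S$ of the tree minus the root is attached to the root by one artificial arc. On this arc $y(t)=\pm(b(S)-\kappa t)$, where $b(S)\ne0$ is the total supply of $S$ and $\kappa$ depends only on $S$ and $P$. The values $a$ increase strictly, so each pair $(S,P)$ causes at most one exchange.

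There are at most $n$ such pairs initially. A type A iteration creates at most $n$ new ones, any other iteration involving an ordinary arc creates at most three, and an exchange creates none. The total number of iterations is therefore at most $8Y+n(m+1)$. $\square$

## 5 Pathological instances and linear programs

The behaviour of NEPSA on Zadeh's instances is raised as a question in [13]. A variant of them shows that NEPSA is exponential in the worst case, and that a power of $\phi$ is unavoidable in Theorem 9. The recursive network below is Zadeh's [17], in the form used in [9].

**Theorem 10** *For every $\nu\ge1$ there are a network with $O(\nu)$ arcs, a feasible starting tree and uniform cost densities with $\phi=O(\nu2^\nu)$, for which NEPSA almost surely performs at least $2^\nu$ iterations.*

**Proof** Let $Z_0$ be an arc $(v_0,v_0')$ of cost 0. To obtain $Z_i$ from $Z_{i-1}$, add nodes $v_i,v_i'$ and the following arcs:

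- $(v_i,v_{i-1})$ and $(v'_{i-1},v'_i)$, of cost 0 and capacity $2^{i-1}$;
- $(v_i,v'_{i-1})$ and $(v_{i-1},v'_i)$, uncapacitated and of cost $(2^i-1)/2$.

Let $\psi_i(t)$ be the least cost of sending $t\le2^i$ units from $v_i$ to $v_i'$. If $z$ units cross $Z_{i-1}$, the first two arcs carry $t+z$ in total and the last two carry $t-z$. Equal splitting realizes these totals. Thus

$$\psi_i(t)=\min\Big\{\psi_{i-1}(z)+\tfrac12(2^i-1)(t-z):\ 0\le z\le\min\{t,2^i-t\}\Big\}.$$

By induction the largest $z$ is optimal, and $\psi_i$ has slope $j$ on $(j,j+1)$ for $0\le j<2^i$.

In $Z_\nu$, add to the cost of each arc the distance between its ends in the order $v_\nu,\dots,v_0,v_0',\dots,v_\nu'$. All costs become at least 1, and all slopes increase by $2\nu+1$. Then make three changes.

1. Replace each arc $(v,v')$ of finite capacity $\mu$ by a new node $o$ of demand $\mu$, an arc $(v,o)$ of the same cost and an arc $(v',o)$ of cost 0. Add $\mu$ to the supply of $v'$.
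2. Add arcs of cost 0 from $v'_\nu$ to all other nodes of $Z_\nu$. They lie on no simple path ending at $v'_\nu$, so they do not change the least costs.
3. Add a node $v^*$ of supply $2^\nu$, and subtract $2^\nu$ from the supply of $v'_\nu$. Add an arc $p=(v^*,v_\nu)$ of cost 0 and an arc $(v^*,v'_\nu)$ of cost $C=2^{\nu+2}$.

The arcs $(v',o)$, the arcs of item 2 and $(v^*,v'_\nu)$ form a feasible tree $T_0$. The reduced cost of $p$ is $-C$, and those of the other nonbasic arcs are at least 1.

For $\varepsilon=0$, the optimal value of $F(\{p\},t)$ has slope $j+2\nu+1-C\le-1$ on $(j,j+1)$. This slope is the reduced cost of $p$ in every optimal dual solution there. Choose $t_j\in(j,j+1)$ that is noncritical for all small $\varepsilon$. A basis that is optimal at $t_j$ for small $\varepsilon$ is also optimal for $\varepsilon=0$, so the perturbed problem gives $p$ the same reduced cost.

Add independent uniform noise from $[0,1/(4m)]$ to all costs. Then still $P^0=\{p\}$. By (7), the $2^\nu$ reduced costs just found move by at most $1/4$, so they remain distinct and negative. By (13), the optimal reduced cost of $p$ is also negative for all smaller noncritical $t$. Relation (6) now shows that NEPSA passes through at least $2^\nu$ trees with $P=\{p\}$. Dividing all costs by $C+1$ puts them in $[0,1]$, with $\phi=4m(C+1)$. $\square$

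With bases in place of trees, Algorithm 1 is the primal exterior point simplex algorithm for linear programs [15]. The network structure entered the upper bound only through the size of the tableau entries.

**Theorem 11** *Let $W$ be an integer $n\times m$ matrix of rank $n$ whose $n\times n$ minors are at most $\Delta$ in absolute value. Fix $b$ and a feasible basis of $\min\{c^Tx:Wx=b,\ x\ge0\}$. If the costs are independent, with densities on $[0,1]$ bounded by $\phi$, then Algorithm 1 with the lexicographic rule performs $O(m^6n^2\Delta^6\phi^3)$ expected iterations.*

**Proof** By Cramer's rule, a tableau row $r$ is an integer vector with entries of absolute value at most $\Delta$, divided by the determinant of the basis. Hence $\|r\|_\infty\le\Delta$, and every nonzero sum of entries of $r$ has absolute value at least $\|r\|_\infty/\Delta$. The numbers $-d_k$ and $\kappa_k$ are such sums.

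Theorems 1, 2(i)–(iii) and 3 hold with the same proofs. Put $L=mn\Delta^2$. The remaining estimates change as follows.

- We have $\Phi(s(T))\le mn\Delta$. Give each iteration a parameter interval of length $\theta\|r\|_\infty\le\Delta\theta|d_k|$. The curve is then 1-Lipschitz in each coordinate, and (5) holds.
- The right sides of (7), (8) and (13) are multiplied by $\Delta$. Theorem 8 holds with the new $L$.
- Theorem 5 holds once (9) is replaced by $|s_p(u_1)|\le\Delta\delta$ and $|s_q(u_2)|\le\Delta(|s_p(u_2)|+\delta)$.
- In Theorem 6 take $u_0=H(\alpha+\Delta\delta)$ and $\ell(\alpha)=H(\alpha)-u_0$. Then $\int_0^1\ell\le\Delta\delta L$, and $\beta$ lies in an interval of length $\ell+\Delta(\Delta\delta+\ell+\delta)$. The area is at most $4\Delta^2\delta L$.

Thus Theorem 7 and (14) gain a factor $\Delta^2$. The expected number of iterations is at most $m+20\,m^4L^2\Delta^2\phi^3$. $\square$

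## 6 Conclusions and future work

NEPSA changes its parametric problem up to $m$ times, in a way that depends on the costs. Under independent costs of bounded density, these changes are stable enough for the expected number of iterations to be polynomial.

The exponents obtained here are far above the growth observed in [13], and we do not expect them to be tight. In particular, the correct power of $\phi$ lies between 1 and 3, and between 1 and 2 for unimodal densities. The analysis does not cover the least index rule of [13] on degenerate problems, discrete cost distributions, or starting trees computed from the costs. It would also be interesting to remove the dependence on $\Delta$ in Theorem 11 when the matrix is perturbed as in [16].

## References

[1] I. Adler, C. Papadimitriou and A. Rubinstein, On simplex pivoting rules and complexity theory, in: Proc. IPCO 2014. arXiv:1404.3320.

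[2] E. Bach, A.E. Black, S. Huiberts and S. Kafer, Beyond smoothed analysis: analyzing the simplex method by-the-book, 2025. arXiv:2510.21613.

[3] R. Beier and B. Vöcking, Random knapsack in expected polynomial time, J. Comput. Syst. Sci. 2004;69: 306-329.

[4] K.H. Borgwardt, The average number of pivot steps required by the simplex method is polynomial, Z. Oper. Res. 1982;26: 157-177.

[5] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, Smoothed analysis of the successive shortest path algorithm, SIAM J. Comput. 2015;44: 1798-1819.

[6] A. Charnes, Optimality and degeneracy in linear programming, Econometrica 1952;20: 160-170.

[7] K. Cornelissen and B. Manthey, Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm, 2015. arXiv:1504.08251.

[8] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, Discrete Comput. Geom. 2016;56: 882-909.

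[9] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, ACM Trans. Algorithms 2018;15(1). arXiv:1311.5935.

[10] C. Dwork and A. Roth, The algorithmic foundations of differential privacy, Found. Trends Theor. Comput. Sci. 2014;9: 211-407.

[11] J.B. Orlin, A polynomial time primal network simplex algorithm for minimum cost flows, Math. Program. 1997;78: 109-129.

[12] K. Paparrizos, An infeasible (exterior point) simplex algorithm for assignment problems, Math. Program. 1991;51: 45-54.

[13] K. Paparrizos, N. Samaras and A. Sifaleras, An exterior simplex type algorithm for the minimum cost network flow problem, Comput. Oper. Res. 2009;36: 1176-1190.

[14] K. Paparrizos, N. Samaras and A. Sifaleras, Exterior point simplex-type algorithms for linear and network optimization problems, Ann. Oper. Res. 2015;229: 607-633.

[15] K. Paparrizos, N. Samaras and G. Stephanides, An efficient simplex type algorithm for sparse and dense linear programs, European J. Oper. Res. 2003;148: 323-334.

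[16] D.A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 2004;51: 385-463.

[17] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, Math. Program. 1973;5: 255-266.
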